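\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage{hyperref}

\def\RR{{\mathbb R}}
\def\op{{\mathrm{op}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ST}{ST}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Short and Inverse-Free Error Analysis\\ for Implicit Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Implicit differentiation obtains the Jacobian of the solution of an optimization
problem from a linear system. In practice, that system is assembled at an
approximate solution. The main theorem of Blondel et al.\ bounds the resulting
Jacobian error by an explicit multiple of the solution error. Its proof first
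controls the difference between two matrix inverses and then transfers this
estimate to the Jacobians. In this note, we dispense with the first stage. We
insert the true Jacobian in the approximate system and bound its residual, a
classical device of numerical analysis. This gives the theorem in two lines, with
the same assumptions and the same constant. We show that this constant is optimal
and correct its counterpart for the proximal gradient fixed point. We also give a
short proof of the same authors' theorem on the Lasso, which needs no prior
description of the regularization path.
\end{abstract}

\section{Introduction}

Many learning methods need the derivatives of a quantity that is computed by a
solver. Hyper-parameter optimization \cite{pedregosa} and optimization layers
\cite{amos} are two standard examples. Blondel et al.\ \cite{blondel} showed how
to obtain these derivatives automatically from the optimality conditions of the
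problem. Since a solver stops before it reaches the solution, they also proved a
precision guarantee \cite[Theorem 1]{blondel}, which is their main theorem. It
has since been extended to second derivatives \cite{dyro} and has served as a
benchmark for one-step differentiation \cite{bolte}.

Two kinds of arguments lead to guarantees of this type. The first compares
\textbf{inverses}. One writes each Jacobian as $A^{-1}B$, proves from the
resolvent identity that $A^{-1}$ is Lipschitz, and then estimates the product.
This is the route of \cite[Appendix D]{blondel} and, more recently, of Ehrhardt
and Roberts \cite[Lemmas 12 and 14]{ehrhardt}. The second, which is older, compares
\textbf{equations}. It underlies the perturbation bound for linear systems in
Higham's book \cite[Theorem 7.2]{higham}, which inspired the theorem of
\cite{blondel}. There, the error appears on both sides of an inequality and is
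absorbed under a smallness condition. Grazzi et al.\ \cite[proof of Theorem
2.4]{grazzi} subtract equations in the same way for contractive fixed points,
within a recursion. Closest to this note are the residual criteria for derivative
accuracy of Griewank et al.\ \cite{griewank93}; see also
\cite[Lemma 15.1]{griewank08}.

We take the idea of using a \textbf{residual} from this second line of work. We
observe that the assumptions of \cite{blondel} can be applied to the residual
directly, in the form in which they are stated, so that no auxiliary estimate is
left to prove. Our contributions are as follows.
\begin{itemize}[topsep=2pt,itemsep=2pt,parsep=2pt,leftmargin=12pt]

\item We give a \textbf{two-line proof} of the main theorem of \cite{blondel} at
full strength (Theorem~\ref{thm:main}). It involves no matrix inverse, no
absorption step and no recursion.

\item We show that the constant in the theorem is \textbf{optimal}
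(Proposition~\ref{prop:sharp}).

\item We recover the gradient descent guarantee of \cite{blondel} and
\textbf{correct the constant} in the proximal gradient one
(Corollary~\ref{cor:prox}).

\item We give a \textbf{self-contained proof} of the other theorem of
\cite{blondel}, which concerns the Lasso (Theorem~\ref{thm:lasso}).

\end{itemize}
The first item does not depend on the other three.

\paragraph{Notation.}

We keep the conventions of \cite{blondel}. The symbols $\partial_i$, $\nabla_i$
and $\nabla_i^2$ stand for the Jacobian, gradient and Hessian with respect to
argument $i$. The norm $\|\cdot\|$ is Euclidean on vectors and Frobenius on
matrices, and $\|\cdot\|_\op$ is the operator norm.

\section{Implicit differentiation through residuals}
\label{sec:framework}

\paragraph{The exact system.}

Let $F\colon\RR^d\times\RR^n\to\RR^d$ be continuously differentiable, and put
$A\coloneqq-\partial_1F$ and $B\coloneqq\partial_2F$. Consider a root of $F$ at
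which $A$ is nonsingular. By the implicit function theorem, the nearby roots form
the graph of a continuously differentiable map $x^\star$. As in \cite{blondel},
$x^\star$ denotes such a branch of roots. Differentiating
$F(x^\star(\theta),\theta)=0$ gives
\begin{equation}
A(x^\star(\theta),\theta)\,\partial x^\star(\theta)=B(x^\star(\theta),\theta).
\label{eq:exact}
\end{equation}

\paragraph{The approximate system.}

A solver returns a point $\hat x$ close to $x^\star(\theta)$, and the
coefficients of \eqref{eq:exact} are evaluated at that point instead.

\begin{definition}[{\cite[Definition 1]{blondel}}]
\label{def:estimate}
If $A(x,\theta)$ is nonsingular, the \textbf{Jacobian estimate} $J(x,\theta)$ is
the unique $d\times n$ matrix such that $A(x,\theta)J(x,\theta)=B(x,\theta)$.
\end{definition}

\paragraph{Testing the true Jacobian.}

To compare the two solutions, we need not solve either system. We freeze the
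matrix $\partial x^\star(\theta)$ and look at its residual in the system
assembled at $x$,
\[
B(x,\theta)-A(x,\theta)\,\partial x^\star(\theta).
\]
This residual vanishes at $x=x^\star(\theta)$. It is \textbf{linear} in the pair
$(A,B)$, whereas $A^{-1}B$ is not, so Lipschitz bounds on $A$ and $B$ pass to it
at once. It is also the image under $A(x,\theta)$ of the error
$J(x,\theta)-\partial x^\star(\theta)$, so a lower bound on $A$ turns it into an
error bound.

\section{Precision of the Jacobian estimate}
\label{sec:precision}

We now state the main theorem of \cite{blondel}. The proofs for this section are
in Appendix~\ref{app:proofs}.

\begin{theorem}[{\cite[Theorem 1]{blondel}}]
\label{thm:main}
Let $F$, $A$, $B$ and $x^\star$ be as in \S\ref{sec:framework}, and let
$\alpha,\beta,\gamma,\varepsilon,R>0$. Assume that, whenever $\theta\in\RR^n$,
$v\in\RR^d$ and $\|x-x^\star(\theta)\|\le\varepsilon$,
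\begin{align*}
\|A(x,\theta)v\|&\ge\alpha\|v\|, &
\|A(x,\theta)-A(x^\star(\theta),\theta)\|_\op&\le\gamma\|x-x^\star(\theta)\|,\\
\|B(x^\star(\theta),\theta)\|&\le R, &
\|B(x,\theta)-B(x^\star(\theta),\theta)\|&\le\beta\|x-x^\star(\theta)\|.
\end{align*}
Then every $\hat x$ with $\|\hat x-x^\star(\theta)\|\le\varepsilon$ satisfies
\[
\|J(\hat x,\theta)-\partial x^\star(\theta)\|
\le\left(\frac{\beta}{\alpha}+\frac{\gamma R}{\alpha^2}\right)
\|\hat x-x^\star(\theta)\|.
\]
\end{theorem}

The first assumption makes the square matrix $A(\hat x,\theta)$ injective, so
$J(\hat x,\theta)$ is well defined. Our proof uses that assumption once at
$x^\star(\theta)$ and once at $\hat x$, each of the other three assumptions once,
and one triangle inequality. Table~\ref{tab:comparison} lists the steps of
earlier arguments that it avoids. With different lower bounds at the two points,
the same lines give the variant of Dyro et al.\ \cite[Theorem 3]{dyro}.

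\begin{table}[t]
\caption{Steps of earlier arguments that our proof does not need.}
\label{tab:comparison}
\begin{center}
\begin{small}
\begin{tabular}{lll}
\toprule
Argument & Additional step & Restriction it imposes\\
\midrule
Inverses \cite{blondel,ehrhardt} & Resolvent identity, Lipschitz bound on $A^{-1}$ & None\\
Perturbation \cite{higham} & Absorbing the error term & $\gamma\|\hat x-x^\star(\theta)\|<\alpha$\\
Fixed point \cite{grazzi} & Recursion, geometric sum & Contraction\\
\bottomrule
\end{tabular}
\end{small}
\end{center}
\end{table}

\paragraph{Optimality of the constant.}

For arbitrary perturbations of a linear system, bounds of this form are known to
be attained to first order \cite[Theorem 7.2]{higham}. Here there is less
freedom, since $A$ and $B$ are derivatives of the same map and the assumptions
must hold for all $\theta$. Even so, a longer proof could not give a better
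constant in terms of $\alpha,\beta,\gamma,R$.

\begin{proposition}
\label{prop:sharp}
Let $\alpha,\beta,\gamma,R>0$ and $C<\beta/\alpha+\gamma R/\alpha^2$. There are
a smooth map $F\colon\RR\times\RR\to\RR$, a branch $x^\star$ and an
$\varepsilon>0$ that satisfy the assumptions of Theorem~\ref{thm:main}, and a
point $\hat x$ with $|\hat x-x^\star(0)|\le\varepsilon$, such that
$|J(\hat x,0)-\partial x^\star(0)|>C\,|\hat x-x^\star(0)|$.
\end{proposition}

\paragraph{Gradient and proximal gradient fixed points.}

Blondel et al.\ specialize their theorem to these two fixed points.
Corollary~\ref{cor:prox} in Appendix~\ref{app:proofs} covers both. In the
proximal case, its constant differs from the one printed in
\cite[Corollary 2]{blondel}, where one Lipschitz constant is attached to the wrong
term. We give a one-dimensional example in which the printed bound fails.

\paragraph{Non-smooth problems.}

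For the Lasso, the proximal gradient residual is only piecewise smooth. Blondel
et al.\ show that, for a generic design, the implicit function theorem still
applies wherever the solution path is differentiable \cite[Theorem 2]{blondel}.
In Appendix~\ref{app:lasso}, we derive this from the optimality conditions alone.

\paragraph{Scope and limitations.}

The original proof of Theorem~\ref{thm:main} is already short, and our gain
consists of removing one of its two stages. We do not claim a new technique. In
particular, relative to the residual estimates of \cite{griewank93,griewank08},
we only streamline the argument and obtain from it the optimal constant under the
assumptions of \cite{blondel}.

\section{Conclusion}

The precision guarantee of Blondel et al.\ follows from testing the true Jacobian
in the approximate linear system. This argument needs no perturbation theory for
matrix inverses, and it loses nothing, as the constant it produces is optimal.

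\clearpage
\appendix

\begin{center}
\huge\bfseries Appendix
\end{center}

\section{Proofs of the precision bounds}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Mark values at $(\hat x,\theta)$ with a hat and values at
$(x^\star(\theta),\theta)$ with a star. Thus $\hat A\hat J=\hat B$ and
$A_\star J_\star=B_\star$, where $J_\star=\partial x^\star(\theta)$ by
\eqref{eq:exact}. The bounds $\alpha\|v\|\le\|Av\|$ and
$\|Mv\|\le\|M\|_\op\|v\|$ remain true when $v$ is a matrix, by summing squares
over its columns. Hence
\begin{gather*}
\alpha\|J_\star\|\le\|B_\star\|\le R,\\
\alpha\|\hat J-J_\star\|
\le\|\hat B-\hat AJ_\star\|
=\|(\hat B-B_\star)-(\hat A-A_\star)J_\star\|
\le(\beta+\gamma R/\alpha)\,\|\hat x-x^\star(\theta)\|.\qedhere
\end{gather*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Choose $0<c<R/\alpha$ such that $k\coloneqq\beta+\gamma c>C\alpha$. For
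$\varepsilon>0$, put $a\coloneqq\alpha+(k+\gamma)\varepsilon$ and
\[
F(x,\theta)\coloneqq-(a+kt)u-\frac{\gamma}{2}u^2,
\quad\text{where}\quad
t\coloneqq\varepsilon\sin(\theta/\varepsilon),\quad u\coloneqq x-ct.
\]
Then $x^\star(\theta)=ct$ is a branch of roots, $u=x-x^\star(\theta)$, and
\[
A=a+kt+\gamma u,
\qquad
B=\cos(\theta/\varepsilon)\,\bigl(c(a+kt)-\beta u\bigr).
\]
These are respectively $\gamma$-Lipschitz and $\beta$-Lipschitz in $x$. Since
$|t|\le\varepsilon$, we have $A\ge\alpha$ for $|u|\le\varepsilon$. At $u=0$, we
have $|B|\le c(a+k\varepsilon)$, which tends to $c\alpha<R$ as $\varepsilon\to0$.
All four assumptions therefore hold for small $\varepsilon$. At $\theta=0$ and
$\hat x=\varepsilon$,
\[
\frac{|J(\hat x,0)-\partial x^\star(0)|}{|\hat x-x^\star(0)|}
=\frac1\varepsilon\left|\frac{ca-\beta\varepsilon}{a+\gamma\varepsilon}-c\right|
=\frac{k}{a+\gamma\varepsilon},
\]
which tends to $k/\alpha>C$.
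\end{proof}

We now let $x^\star(\theta)$ minimize $f(x,\theta)+g(x)$. For a step size
$\eta>0$, we take
\[
T(x,\theta)\coloneqq\prox_{\eta g}(x-\eta\nabla_1f(x,\theta)),
\qquad
F(x,\theta)\coloneqq T(x,\theta)-x,
\]
where $\prox_{\eta g}(y)$ is the minimizer of $\frac12\|\cdot-y\|^2+\eta g$.

\begin{corollary}[Precision for the gradient and proximal gradient fixed points]
\label{cor:prox}
Let $\nabla_1f$ be continuously differentiable. Assume that, as functions of $x$,
$f$ is $\alpha$-strongly convex with $\alpha>0$, $\nabla_1^2f$ is
$\gamma$-Lipschitz in operator norm, and $\partial_2\nabla_1f$ is
$\beta$-Lipschitz with norm at most $R$. Let $g$ be twice continuously
differentiable and $\mu$-strongly convex with $\mu\ge0$, and let
$\Gamma(x,\theta)\coloneqq\nabla^2g(T(x,\theta))$ be $\kappa$-Lipschitz in $x$ in
operator norm. Then, for all $\hat x$ and $\theta$,
\[
\|J(\hat x,\theta)-\partial x^\star(\theta)\|
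\le\left(\frac{\beta}{\alpha+\mu}+\frac{(\gamma+\kappa)R}{(\alpha+\mu)^2}\right)
\|\hat x-x^\star(\theta)\|.
\]
\end{corollary}

\begin{proof}
The map $T$ is characterized by $T+\eta\nabla g(T)=x-\eta\nabla_1f$. As
$I+\eta\Gamma$ is positive definite, $T$ is continuously differentiable by the
implicit function theorem. Differentiating, with $A=I-\partial_1T$ and
$B=\partial_2T$, we find
\[
(I+\eta\Gamma)A=\eta(\nabla_1^2f+\Gamma),
\qquad
(I+\eta\Gamma)B=-\eta\,\partial_2\nabla_1f.
\]
So $A$ is nonsingular, and $AJ=B$ is equivalent to
\begin{equation}
(\nabla_1^2f+\Gamma)J=-\partial_2\nabla_1f.
\label{eq:prox}
\end{equation}
The matrix $\nabla_1^2f+\Gamma$ is symmetric, has eigenvalues at least
$\alpha+\mu$, and is $(\gamma+\kappa)$-Lipschitz in $x$. The proof of
Theorem~\ref{thm:main} uses only the two linear systems and the bounds on their
coefficients. Applied to \eqref{eq:prox}, it gives the claim.
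\end{proof}

Taking $g=0$ and $\mu=\kappa=0$ recovers \cite[Corollary 1]{blondel}. For
general $g$, the constant printed in \cite[Corollary 2]{blondel} is
$(\beta+\kappa)/(\alpha+\mu)+\gamma R/(\alpha+\mu)^2$. To see that it can fail,
take $d=n=1$, $\eta=1/2$ and
\[
f(x,\theta)=\tfrac12x^2-12\,\theta x,
\qquad
g(x)=\tfrac12x^2+x-\sin x.
\]
Since $T$ is $\frac12$-Lipschitz in $x$ and $\Gamma=1+\sin T$, the assumptions
hold with $\alpha=1$, $\mu=0$, $R=12$, $\kappa=1/2$ and $\beta=\gamma=0.01$. The
printed constant is then $0.63$. However, $x^\star(0)=T(0,0)=0$ and
$\partial_1T(0,0)=1/3$, so $J(x,0)=12/(2+\sin T(x,0))$ has derivative $-1$ at
$x=0$. The ratio of the Jacobian error to the solution error thus tends to $1$
as $\hat x\to0$. The slip lies only in the final substitution of constants in
\cite{blondel} and does not affect their main theorem.

\section{A direct argument for the Lasso}
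\label{app:lasso}

Let $\Phi\in\RR^{m\times d}$ have columns $\Phi_1,\dots,\Phi_d$, and let
$b\in\RR^m$. For each $\theta\in\RR$, let $x^\star(\theta)$ be a minimizer of
$\frac12\|\Phi x-b\|^2+e^\theta\|x\|_1$. It is a root of
\[
F_\eta(x,\theta)\coloneqq
x-\ST\bigl(x-\eta\Phi^\top(\Phi x-b),\,\eta e^\theta\bigr)
\]
for every $\eta>0$, where $\ST(y,\tau)_i\coloneqq\sign(y_i)\max(|y_i|-\tau,0)$.
As in \cite{blondel}, a \emph{kink} is a point at which $x^\star$ is not
differentiable. As in \cite{tibshirani}, a \emph{continuous} distribution is one
with a Lebesgue density.

\begin{theorem}[{\cite[Theorem 2]{blondel}}]
\label{thm:lasso}
Let $\Phi$ have a continuous distribution on $\RR^{m\times d}$. Almost surely,
for every $\theta$ that is not a kink, $F_\eta$ is continuously differentiable
near $(x^\star(\theta),\theta)$ and $\partial_1F_\eta(x^\star(\theta),\theta)$ is
nonsingular.
\end{theorem}

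The proof in \cite{blondel} draws on three earlier results: a rank property and
a closed form for the solution \cite{tibshirani}, the structure of the path
between kinks \cite{mairal}, and a Jacobian computation \cite{bertrand}. We
instead differentiate the optimality conditions at the single point $\theta$.
The vector $w$ below is, up to scaling, the equiangular vector of least angle
regression \cite{efron}. The genericity step is modeled on the general position
argument of \cite{tibshirani}.

\begin{proof}
We first discard a null set. Fix $K\subset\{1,\dots,d\}$, signs
$s\in\{\pm1\}^K$ and $j\notin K$. If the columns $(\Phi_i)_{i\in K}$ are linearly
independent, their span contains exactly one vector $w$ with
$\langle\Phi_i,w\rangle=s_i$ for all $i\in K$ (with $w=0$ if $K$ is empty). This
vector does not depend on $\Phi_j$, and the condition
$|\langle\Phi_j,w\rangle|=1$ confines $\Phi_j$ to at most two hyperplanes. By
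Fubini's theorem and a finite union bound, almost surely
\begin{equation}
|\langle\Phi_j,w\rangle|\ne1\quad\text{for all such $K$, $s$ and $j$.}
\label{eq:generic}
\end{equation}

Put $c(t)\coloneqq\Phi^\top(b-\Phi x^\star(t))$. The optimality conditions state
that $|c_i(t)|\le e^t$, and that $c_i(t)=e^t\sign(x_i^\star(t))$ if
$x_i^\star(t)\ne0$. Suppose that $x^\star$ has a derivative $\dot x$ at $\theta$,
and let
\[
S\coloneqq\{i:x_i^\star(\theta)\ne0\}
\;\subset\;
E\coloneqq\{i:|c_i(\theta)|=e^\theta\},
\qquad s_i\coloneqq\sign(c_i(\theta)).
\]
For $i\notin S$ we have $\dot x_i=0$. Otherwise $x_i^\star$ would change sign at
$\theta$, and $c_i$ would jump there, although it is differentiable. Hence
$w\coloneqq-e^{-\theta}\Phi\dot x$ lies in the span of $(\Phi_i)_{i\in S}$. For
$i\in E$, the nonnegative function $e^t-s_ic_i(t)$ vanishes at $\theta$. Its
derivative there is therefore zero, which reads $\langle\Phi_i,w\rangle=s_i$.
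Now choose $K\subset S$ indexing a basis of that span. Any $j\in E\setminus K$
would contradict \eqref{eq:generic}, so $K=S=E$.

At $(x^\star(\theta),\theta)$, the first argument of $\ST$ is
$x^\star(\theta)+\eta c(\theta)$. Its entries have modulus greater than
$\eta e^\theta$ on $S$ and, since $S=E$, less than $\eta e^\theta$ off $S$. For
$(x,t)$ near that point, we thus have
\[
[F_\eta(x,t)]_i=
\begin{cases}
\eta\,\bigl(\langle\Phi_i,\Phi x-b\rangle+e^ts_i\bigr) & \text{if } i\in S,\\
x_i & \text{if } i\notin S.
\end{cases}
\]
This map is smooth. Its Jacobian in $x$ is block triangular, with diagonal blocks
$\eta\Phi_S^\top\Phi_S$ and $I$, where $\Phi_S$ collects the columns indexed by
$S$. These columns are independent because $S=K$, so the Jacobian is nonsingular.
\end{proof}

\end{document}
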